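# A short proof of the invariance theorem for Monte Carlo dynamic weighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Monte Carlo dynamic weighting sampler of Liang and Cheon targets posterior distributions with intractable normalizing constants. Their main theorem states that one step of the sampler takes a correctly weighted state to a correctly weighted state. In this paper, we prove the theorem by one exchange of variables and one average over a coin toss. We use three conditions on which the original proof also relies: the auxiliary samples have the correct marginal law, the forward and reverse moves have the same support, and the control parameter is either almost surely positive or almost surely zero. Examples with a single spin show that none of the three can simply be dropped.

## 1. Introduction

The autologistic model [1] and many other spatial models specify a likelihood only up to a factor that depends on the parameter,

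$$f(x|\theta)=\frac{p(x,\theta)}{Z(\theta)},\qquad x\in\mathcal X,\quad \theta\in\Theta. \tag{1}$$

With prior density $\pi(\theta)$, the posterior is

$$\psi(\theta)=\pi(\theta|x)\propto \frac{p(x,\theta)\,\pi(\theta)}{Z(\theta)}. \tag{2}$$

A Metropolis–Hastings move from $\theta$ to $\theta^*$ would need the unknown ratio $Z(\theta)/Z(\theta^*)$. Liang and Cheon [2] estimate this ratio and attach a random weight to each state. Their method rests on Theorem 3.1 of [2], which says that the resulting move preserves correct weighting. The earlier work bearing on this theorem falls into two groups.

- **Dynamic weighting methods.** For an exactly known ratio, the move and its invariance are due to Wong and Liang [3], with further theory in [4] and a population version in [5]. The extension to an estimated ratio is proved in [2], and the sampler is also presented in [6, 7]. The proof in [2], which is the only one we know of, quotes the unbiasedness of the estimator from [8] and assigns a density to its error. It then evaluates two triple integrals over the old state, the old weight and the error.

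- **Auxiliary variable and importance sampling methods.** The exchange algorithm [9] cancels the normalizing constants by swapping the roles of $\theta$ and $\theta^*$. Its acceptance ratio is a likelihood ratio for this swap, a view developed in [10, 11]. Describing weighted samples by test functions follows Liu and Chen [12], and reweighting a move by a reverse kernel is standard in sequential Monte Carlo [13, 14]. Random weights for the models (1) are justified on an extended space in [15]. Dividing by a selection probability is the device of Horvitz and Thompson [16].

In this paper, we prove the theorem with two devices from the second group, the swap and the division by a selection probability. The swap shows that the proposed state, with its weight, is already correctly weighted. The division shows that the accept–reject step returns, on average, the sum of the candidates it can select. Neither device is new, and the two candidates correspond to the terms (I) and (II) of [2]. The simplification comes from treating an auxiliary sample as a coordinate of the swap. One cancellation then handles both the move and the estimator, and no error distribution or separate unbiasedness result is needed. We assume correct auxiliary marginals and matching supports, and we treat a positive and a zero control parameter in a single identity.

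Section 2 gives the definitions. Section 3 describes the sampler and proves the theorem. Section 4 shows by examples why the conditions are needed, and Section 5 concludes.

## 2. Correctly weighted states

Densities on $\Theta$ and $\mathcal X$ are taken with respect to fixed $\sigma$-finite measures, and all functions are measurable. A state is a random pair $(\theta,w)$ in $\Theta\times(0,\infty)$, and a population is a finite collection of states.

**Definition 2.1** A state $(\theta,w)$ has *factor* $c_\theta\ge0$ if

$$E[w\,h(\theta)]=\int h(\theta)\,c_\theta\,\psi(\theta)\,d\theta\qquad\text{for all } h\ge 0. \tag{3}$$

It is *correctly weighted* with respect to $\psi$ if, in addition, $0<\int c_\theta\psi(\theta)\,d\theta<\infty$ and

$$\frac{\int_A c_\theta\psi(\theta)\,d\theta}{\int_\Theta c_\theta\psi(\theta)\,d\theta}=\int_A\psi(\theta)\,d\theta\qquad\text{for all measurable } A\subseteq\Theta. \tag{4}$$

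When the state has a joint density $g$, condition (3) says that $\int w\,g(\theta,w)\,dw=c_\theta\psi(\theta)$ almost everywhere. Thus this is Definition 2.1 of [2], with its second condition written in normalized form.

**Definition 2.2** A transition rule is *invariant with respect to the dynamic importance weights* (IDIW) if it takes correctly weighted states to correctly weighted states.

Let $T(\cdot|\theta)$ be a proposal density on $\Theta$. The theorem of [2] also assumes, and asserts the persistence of, the initial condition

$$\int c_\theta\,T(\theta|\theta^*)\,d\theta=c_{\theta^*}\qquad\text{for all }\theta^*\in\Theta, \tag{5}$$

which is numbered (10) there. Both (4) and (5) are unaffected when $c$ is multiplied by a positive constant.

## 3. Monte Carlo dynamic weighting

### 3.1. The sampler

Let $\beta_t\ge0$ be a control parameter, which may be a function of the current population. Each state $(\theta,w)$ of the population is updated as follows.

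1. Given the population, propose $\theta^*\sim T(\cdot|\theta)$.

2. Generate auxiliary samples $y_1,\dots,y_m$ from $f(\cdot|\theta^*)$, and put
$$\hat R=\frac1m\sum_{i=1}^m\frac{p(y_i,\theta)}{p(y_i,\theta^*)}. \tag{6}$$

3. Put
$$r_d=w\,\hat R\;\frac{p(x,\theta^*)\,\pi(\theta^*)\,T(\theta|\theta^*)}{p(x,\theta)\,\pi(\theta)\,T(\theta^*|\theta)},\qquad a=\frac{r_d}{r_d+\beta_t}. \tag{7}$$

4. With an independent $U\sim\text{unif}(0,1)$, return
$$(\theta',w')=\begin{cases}(\theta^*,\;r_d/a), & U\le a,\\ (\theta,\;w/(1-a)), & U>a.\end{cases} \tag{8}$$

We include the prior ratio in (7), as the proof in [2] does. Define

$$q(\theta,\theta^*,y)=\psi(\theta)\,T(\theta^*|\theta)\,f(y|\theta^*).$$

We work under the following two conditions.

**(A1)** Given the population and $\theta^*$, each $y_i$ has density $f(\cdot|\theta^*)$.

**(A2)** $q(\theta,\theta^*,y)=0$ if and only if $q(\theta^*,\theta,y)=0$.

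**Remark 1.** Condition (A1) spells out step 2, and it underlies the unbiasedness of $\hat R$ used in [2]. The $y_i$ may be arbitrarily dependent. For instance, they may be successive states of a stationary Markov chain.

**Remark 2.** Condition (A2) permits the cancellation of densities, which is done without comment in [2]. For a positive prior, it follows from the bounds (11) and (12) of that paper.

### 3.2. The invariance theorem

**Theorem 3.1** *Assume (A1) and (A2), and let $(\theta,w)$ have a factor $c$ that satisfies (5). Then, for every choice of $\beta_t\ge0$ and every $h\ge0$,*

$$E[w'h(\theta')]=E[w\,h(\theta)]+E\big[I(\beta_t>0)\,w\,h(\theta)\big]. \tag{9}$$

*In particular, $(\theta',w')$ has factor $2c$ if $\beta_t>0$ almost surely, and factor $c$ if $\beta_t=0$ almost surely. In both cases, a correctly weighted state remains correctly weighted and (5) still holds, so the sampler is IDIW.*

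**Proof:** The normalizing constants enter $q$ only through the symmetric product $Z(\theta)Z(\theta^*)$, so (6) and (7) give

$$r_d=\frac wm\sum_{i=1}^m\frac{q(\theta^*,\theta,y_i)}{q(\theta,\theta^*,y_i)}. \tag{10}$$

By (3) and (A1), the law of $(\theta,\theta^*,y_i)$, weighted by $w$, has density $c_\theta\,q(\theta,\theta^*,y)$. Hence the denominators in (10) are almost surely positive, and by (A2) so are the numerators. Multiplying this density by the $i$th ratio turns it into $c_\theta\,q(\theta^*,\theta,y)$, with no loss of mass by (A2). Averaging over $i$, and using Tonelli's theorem, $\int f(y|\theta)\,dy=1$ and (5), we obtain

$$E[r_d\,h(\theta^*)]=\iiint h(\theta^*)\,\psi(\theta^*)\,c_\theta\,T(\theta|\theta^*)\,f(y|\theta)\,dy\,d\theta\,d\theta^*=\int h(\theta^*)\,\psi(\theta^*)\,c_{\theta^*}\,d\theta^*=E[w\,h(\theta)].$$

In (8), each weight is divided by the probability of its branch. Since $0<r_d<\infty$, the first branch always has positive probability, and the second has positive probability exactly when $\beta_t>0$. Averaging over $U$ therefore gives

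$$E[w'h(\theta')]=E[r_d\,h(\theta^*)]+E\big[I(\beta_t>0)\,w\,h(\theta)\big].$$

The last two displays prove (9). In the two stated cases, (9) multiplies $c$ by $2$ or by $1$, which preserves (4) and (5). $\square$

The two cases and the two constants are those of [2, Theorem 3.1]. The proof there holds $\beta_t$ fixed inside the integrals, whereas here its positive value may depend on the population in any way.

**Remark 3.** The same proof covers any positive estimator $\hat R$ whose mean, given the population and $\theta^*$, is $Z(\theta)/Z(\theta^*)$. Put $\bar q(\theta,\theta^*)=\psi(\theta)T(\theta^*|\theta)$, and assume (A2) for $\bar q$. The conditional mean of $r_d$ is then $w\,\bar q(\theta^*,\theta)/\bar q(\theta,\theta^*)$. Use this in place of (10), and delete $y$ and $f(y|\theta)$ from the integral. Taking $\hat R$ to be the exact ratio recovers the invariance of the corresponding moves of [3, 5].

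**Remark 4.** The theorem applies to each member of a population. If the population size is random, read (3) and (9) with a sum over the members inside each expectation. The proof is unchanged.

## 4. Examples with a single spin

Take $\mathcal X=\{0,1\}$, $\Theta=\{1,2\}$, $p(y,\theta)=\theta^y$, a uniform prior and the observation $x=0$. Then $Z(\theta)=1+\theta$ and $\psi=(3/5,\,2/5)$. A state is correctly weighted exactly when its two masses $E[wI(\theta=1)]$ and $E[wI(\theta=2)]$ are finite and in the ratio $3:2$.

Let $m=1$, and let the population consist of one state. Unless stated otherwise, $\theta\sim\psi$, $w=1$, the proposal always selects the other parameter value, and $y_1$ is drawn exactly from $f(\cdot|\theta^*)$. In each example the input is correctly weighted, (5) holds, and only one condition is removed.

### 4.1. An auxiliary chain started at the data

Let $\beta_t=0$, and generate $y_1$ by one Metropolis spin flip from $x=0$. The flip is accepted with probability $\min(1,\theta^*)=1$, so $y_1=1$ and $r_d=\theta/\theta^*$. The output masses are

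$$\left(\tfrac25\cdot2,\ \tfrac35\cdot\tfrac12\right)=\left(\tfrac45,\ \tfrac3{10}\right),$$

in the ratio $8:3$. Thus (A1) cannot be replaced by the requirement that the auxiliary chain merely have the right invariant law. The simulations in [2] start this chain at $x$, so the theorem describes them only approximately.

### 4.2. A one-way proposal

Let $\beta_t=1$ and $T(2|1)=T(2|2)=1$, which violates (A2). From $\theta=1$ we have $r_d=0$, and the state is unchanged. From $\theta=2$ we have $r_d=1$, and both branches return $(\theta',w')=(2,2)$. The output masses are $(3/5,\,4/5)$, in the ratio $3:4$.

### 4.3. A control parameter switched by the weight

Let $(\theta,w)$ equal $(1,3)$ or $(2,2)$, each with probability $1/2$, so that the input masses are $(3/2,\,1)$. Set $\beta_t=1$ if $w\le5/2$, and $\beta_t=0$ otherwise. By (9), the output masses are $(3/2,\,2)$, in the ratio $3:4$.

The two cases of the theorem therefore cannot be mixed by an arbitrary function of the population. Under (A1) and (A2), identity (9) gives the exact criterion. A correctly weighted input yields a correctly weighted output if and only if the measure $A\mapsto E[I(\beta_t>0)\,w\,I(\theta\in A)]$ is a multiple of $\psi$, possibly zero. A weight-dependent switch, such as the one in Section 3.3 of [2], has to be checked against this criterion.

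## 5. Conclusion

We have proved the invariance theorem of Liang and Cheon from two observations. The dynamic weighting ratio is the old weight times an average of likelihood ratios for a swap, and the accept–reject step is an inverse probability selection. Given correct auxiliary marginals and matching supports, one step has the same effect on weighted expectations as leaving the state in place and doubling its weight whenever $\beta_t>0$. The population control and weight moment theorems of [2] are separate results and are not considered here.
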